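# Mesh Stability of Nonlinear Vehicular Platoons: A Sharp 180° Threshold and a Steering Law That Removes It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Planar platoon controllers are commonly designed by linearizing around straight motion and making the longitudinal and lateral loops string stable separately. This work determines when such a design is mesh stable, uniformly in the number of vehicles, for the coupled nonlinear unicycle model. We consider predecessor-following platoons that start in straight formation, and leader maneuvers of small size $\varepsilon$, measured by input energy and peak speed deviation. Let both loops be identical along the platoon and strictly string stable, with communication delays allowed and with a time headway in the longitudinal loop. Then the platoon is mesh stable if the leader's heading stays in a fixed interval shorter than 180°. The angle is sharp for every such design: an arbitrarily gentle turn through a fixed angle above 180° breaks the formation after order $\varepsilon^{-4}$ vehicles, and no longitudinal controller can postpone the failure beyond that order. We then give a memoryless steering law, based on Euler's elastica and on-board sensing, that removes the threshold. In the absence of steering lag, it satisfies an exact nonlinear string stability identity and gives mesh stability with no restriction on the heading.

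**Index Terms:** Vehicular platoons, mesh stability, string stability, nonlinear systems, cooperative control, communication delay.

## I. Introduction

A platoon is string stable when disturbances do not grow as they pass from vehicle to vehicle [1], [2]. On a curved road this must hold in two directions at once, a requirement known as mesh stability [3]. The sufficient conditions of [3] assume weak coupling between subsystems. They are not suited to a follower that relies on its predecessor alone, since such a follower has unit gain at zero frequency.

The usual approach is therefore to decouple. Khatir and Davison [4] linearize the unicycle model and treat the two directions separately. Qiu, Liu, Wang, Yu and Baldi [5] add vehicle-to-vehicle (V2V) communication and obtain strong frequency-domain string stability in both linearized loops. They leave the nonlinear analysis as future work. Linear models also underlie the lateral results in [6], [7] and the recent arc-length theory of [8]–[10], where [9] admits varying speeds through feedback linearization along a desired path. Nonlinear planar laws that avoid corner cutting are designed in [11], [12].

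To our knowledge, it has remained open whether string stability of the two linearized loops gives length-independent bounds for the coupled platoon. Local stability does not answer this, because the neighborhood in which the linearization is valid may shrink as vehicles are added. The main contributions are:

- **Stability below 180°.** Every identical, strictly string stable decoupled design with a time headway is mesh stable for the nonlinear model, for small maneuvers whose heading range is at most a fixed $\Theta<\pi$ (Theorem 1(a)).
- **Instability above 180°.** Every strictly string stable lateral loop fails on arbitrarily gentle turns through a fixed $\Theta>\pi$, whatever the longitudinal controller. This covers the lateral law of [5] when its conditions hold strictly. With the longitudinal loops above, the failure occurs after a number of vehicles of exact order $T^2$, where $T$ is the duration of the turn (Theorem 1(b), (c)).
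- **A law without a threshold.** Steering along the elastica to the predecessor makes the bending energy of the paths non-increasing along the platoon. With the same longitudinal loops, it gives mesh stability for all small maneuvers (Theorem 2).

As in [4], [5], errors are measured between adjacent vehicles. Deviation from a prescribed road is a different quantity, for which [8], [10] give impossibility results.

Several ideas come from elsewhere. The threshold is suggested by curve shortening flow, under which graphs stay regular [13] and loops collapse [14]. Our proofs use neither that limit nor a maximum principle. The kernel estimate in Lemma 3 is of the type known for difference schemes [15]. The principle that pursuit along locally optimal paths cannot increase a path's cost is due to Bruckstein [16] for length, and to Shao and Hristu-Varsakelis [17] for general costs. Section V applies it to bending energy, with freely varying speeds.

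Section II gives the model. Section III treats the longitudinal loop, Section IV proves the threshold, and Section V removes it. Section VI checks the assumptions for the gains of [5], and Section VII concludes.

**Notations:** $j=\sqrt{-1}$, $s$ is the Laplace variable and $\Omega$ is frequency. A transfer function and its convolution operator share one symbol. $\|\cdot\|_p$ is the $L^p$ norm in time, and $\langle\cdot,\cdot\rangle$ is the $L^2$ inner product. Positive constants $C,c$ may depend on the control laws and on $\Theta$, but never on the vehicle index, the platoon length, $\varepsilon$ or $\delta$.

## II. Model Formulation and Preliminaries

Vehicle $i\ge0$ has position $z_i\in\mathbb C$, speed $v_i$ and heading $\eta_i\in\mathbb R$, with
$$\dot z_i=v_ie^{j\eta_i},\qquad \dot v_i=a_i,\qquad \dot\eta_i=\omega_i .$$
Headings are continuous and are not reduced modulo $2\pi$. Units are chosen so that the desired speed and distance are $v^*=R^*=1$. For $t\le0$ the platoon drives in straight equilibrium formation.

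### A. Error definitions

Write $z_{i-1}-z_i=R_ie^{j\psi_i}$. The errors of link $i$ are
$$r_i=R_i-1,\quad u_i=v_i-1,\quad \theta_i=\eta_{i-1}-\eta_i,\quad \phi_i=\psi_i-\eta_i,$$
and $x_i=(\theta_i,\phi_i)$. We also use $\alpha_i=\theta_i-\phi_i$ and $\chi_i=\alpha_i-\phi_i$, so that $\alpha_i^2-\phi_i^2=\theta_i\chi_i$. The index of a link variable is dropped when no confusion arises. The exact kinematics, as in [5], are
$$\dot R=v_{i-1}\cos\alpha-v_i\cos\phi,\qquad R\dot\psi=v_{i-1}\sin\alpha+v_i\sin\phi, \tag{1}$$
together with $\omega_{i-1}=\dot\psi+\dot\alpha$ and $\omega_i=\dot\psi-\dot\phi$. Define $m$ and $n$ by
$$\dot r=u_{i-1}-u_i-m,\qquad \dot\psi=\theta+n. \tag{2}$$
Thus $m=v_{i-1}(1-\cos\alpha)-v_i(1-\cos\phi)$. The decoupled approach sets $m=n=0$.

### B. Control laws and stability definitions

Let $\mathcal A$ be the algebra of stable transfer functions whose real causal impulse response is a function plus a train of impulses, with an exponentially weighted finite total variation. It contains delays and stable proper rational functions. An element is invertible in $\mathcal A$ if and only if it is bounded away from zero on $\operatorname{Re}s\ge0$ [18]. If $A\in\mathcal A$, then $(A-A(0))/s\in\mathcal A$.

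**Definition 1.** $A\in\mathcal A$ with $A(0)=1$ is *strictly string stable* if $1-|A(j\Omega)|^2\ge c\,\Omega^2/(1+\Omega^2)$ for all $\Omega$.

This is the usual condition $\|A\|_{H_\infty}\le1$, with its degenerate boundary cases excluded.

**Assumption 1 [Longitudinal loop].** The followers use the same linear time-invariant law, and closing it around (2) gives
$$u_i=Hu_{i-1}+Jm_i,\qquad r_i=\frac{1-H}{s}u_{i-1}-\frac{1+J}{s}m_i. \tag{3}$$
Here $H$ and $(1+s)J$ belong to $\mathcal A$, $J(0)=-1$, and $H$ is strictly string stable. The headway $h=-H'(0)$ satisfies $0<h<1$.

For a time-headway policy, $h<1$ says that the standstill distance is positive. Throughout, $h'=(1+h)/2$.

The lateral law is
$$\omega_i=K_3\phi_i+K_4\theta_i+M\omega_{i-1}+\nu(x_i,R_i,v_i,v_{i-1}),\qquad K_3,K_4,M\in\mathcal A. \tag{4}$$
The function $\nu$ is smooth, vanishes when $x=0$, and has $\partial_x\nu=0$ at equilibrium. It allows for nonlinear terms and gain scheduling. The law of [5] has constant $K_3,K_4$, with $M=\mu e^{-t_ds}$ and $\nu=0$. The linearized loop is $\omega_i=G\omega_{i-1}$, where
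$$\Delta=s^2+(K_3+K_4)s+K_3,\qquad G=\frac{Ms^2+K_4s+K_3}{\Delta}.$$

**Assumption 2 [Lateral loop].** $\Delta$ has no zeros in $\operatorname{Re}s\ge0$, and $G$ is strictly string stable.

A *maneuver* is a pair of piecewise continuous leader inputs $a_0,\omega_0$. Its *size* is
$$\varepsilon=\|u_0\|_\infty+\|a_0\|_2+\|\omega_0\|_2,$$
and its *sweep* is $\sup\eta_0-\inf\eta_0$. A gentle turn has small size even when its sweep is large.

**Definition 2.** The platoon is *mesh stable* on a class of maneuvers if there are $\varepsilon_0,C>0$ with the following property. For each maneuver in the class with $\varepsilon\le\varepsilon_0$, and each $i\ge1$, the motion of vehicle $i$ exists for all time and
$$\|r_i\|_\infty+\|u_i\|_\infty+\|x_i\|_\infty+\|\omega_i\|_2\le C\varepsilon. \tag{5}$$

### C. Estimates for one link

For $A\in\mathcal A$, Minkowski's inequality and the finite first moment of the impulse response give
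$$\|Af\|_p\le C\|f\|_p, \tag{6}$$
$$\|Af-A(0)f\|_2+\|Af-A(0)f\|_\infty\le C\|\dot f\|_2, \tag{7}$$
$$\|g\,Af-A(gf)\|_2\le C\|\dot g\|_p\|f\|_q,\qquad 1/p+1/q=1/2. \tag{8}$$
Estimate (7) also holds for the adjoint $A^*$. By causality, (6) and (8) hold on every interval $(-\infty,t]$.

Call link $i$ *$\delta$-small* if $|u_{i-1}|,|u_i|,|r_i|,|x_i|\le\delta$ at all times. We always take $\delta$ below a sufficiently small constant. Put $\mathbf n=(n,\nu)$. By (1), $n$ has the properties required of $\nu$. Hence, on a $\delta$-small link,
$$|m|\le C|x|^2,\qquad |\mathbf n|\le C\delta|x|,\qquad |\dot{\mathbf n}|\le C\delta|\dot x|+C(|a_{i-1}|+|a_i|+|\dot R|)|x|. \tag{9}$$

**Lemma 1 [One follower].** Let Assumption 1 hold and let $\Delta$ have no zeros in $\operatorname{Re}s\ge0$. Suppose $a_{i-1}\in L^2$ and $\|u_{i-1}\|_\infty+\|\omega_{i-1}\|_2$ is small enough. Then the motion of vehicle $i$ exists for all time, $a_i\in L^2$, and
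$$\|x_i\|_2+\|\dot x_i\|_2+\|x_i\|_\infty+\|\omega_i\|_2\le C\|\omega_{i-1}\|_2,$$
$$\|u_i\|_\infty+\|r_i\|_\infty\le C(\|u_{i-1}\|_\infty+\|\omega_{i-1}\|_2^2).$$

*Proof.* The closed loop is a retarded equation with locally Lipschitz right-hand side, so it has a local solution. From (2) and (4),
$$(s+K_3)\phi+(K_4-1)\theta=n-\nu-M\omega_{i-1},$$
$$K_3\phi+(s+K_4)\theta=(1-M)\omega_{i-1}-\nu .$$
The determinant is $\Delta$, and $\Delta/(1+s)^2$ is invertible in $\mathcal A$. So the maps from $(\omega_{i-1},\mathbf n)$ to $(x,\dot x)$ belong to $\mathcal A$.

While the link remains $\delta$-small, (9) gives $\|x\|_2+\|\dot x\|_2\le C\|\omega_{i-1}\|_2+C\delta\|x\|_2$. Absorb the last term and use $\|x\|_\infty^2\le2\|x\|_2\|\dot x\|_2$, (3) and (4). This yields the stated bounds on the time interval considered. For small data they keep the errors below $\delta/2$, so the solution continues for all time. Finally, $a_i=Ha_{i-1}+sJm_i\in L^2$. ∎

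## III. Longitudinal Control

Turning enters the longitudinal loop through $m_i$, and every vehicle contributes such a term. The next two lemmas control their accumulation. Assumption 1 holds throughout this section. Set
$$b_i=\Big\|\frac{s}{1+s}a_i\Big\|_2 .$$

**Lemma 2 [Accelerations].** If links $1,\dots,N$ are $\delta$-small and satisfy the conclusions of Lemma 1, then
$$\sum_{i=0}^Nb_i^2\le C\|a_0\|_2^2+C\sum_{i=1}^N\|x_i\|_4^4. \tag{10}$$
Moreover, for each $y\in\{a_{i-1},\,a_i,\,\dot R_i,\,v_{i-1}-v_i\}$,
$$\|y\,x_i\|_2\le C\sqrt\delta\,(b_{i-1}+\|x_i\|_4^2). \tag{11}$$

*Proof.* At each frequency, apply Young's inequality in the index $i$ to $\hat a_i=H\hat a_{i-1}+j\Omega J\hat m_i$:
$$\Big(\sum_{i=0}^N|\hat a_i|^2\Big)^{1/2}\le\frac{|\hat a_0|}{(1-|H|^2)^{1/2}}+\frac{|\Omega J|}{1-|H|}\Big(\sum_{i=1}^N|\hat m_i|^2\Big)^{1/2}.$$
After multiplication by $|\Omega|/\sqrt{1+\Omega^2}$, both coefficients are bounded. Plancherel's theorem and (9) give (10).

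For (11), let $f=(1+s)^{-1}u_{i-1}$. Then $|f|\le\delta$, $a_{i-1}=\dot f+\ddot f$ and $\|\ddot f\|_2=b_{i-1}$. The identity $\int\dot f^4=-3\int f\dot f^2\ddot f$ gives $\|\dot f\|_4^2\le3\delta b_{i-1}$. By (2) and (3), each $y$ equals $A_1a_{i-1}+A_2m_i$ with $A_1,A_2\in\mathcal A$. Hence
$$\|yx\|_2\le C\|\dot f\|_4\|x\|_4+C\delta(b_{i-1}+\|m\|_2),$$
which implies (11). ∎

Longitudinal disturbances need time $h<1$ to cross a link, while lateral ones need time $1$. A longitudinal disturbance therefore overtakes a turning maneuver instead of traveling with it. Condition (12) below expresses this.

**Lemma 3 [Speeds].** Let links $1,\dots,N$ be $\delta$-small, with $\|x_i\|_2+\|x_i\|_\infty\le B$. Suppose that
$$\sum_{i=1}^{N'}|x_i(t_i)|^2\le B^2\quad\text{whenever } N'\le N \text{ and } |t_i-t_{i-1}|\le h' \text{ for all } i. \tag{12}$$
Then $\|u_N\|_\infty\le C(\varepsilon+B^2)$.

*Proof.* Near zero, $\log H=-hs+h_2s^2+O(|s|^3)$, and $h_2>0$ by Definition 1. Away from $\Omega=0$, $|H(j\Omega)|$ is bounded away from $1$, and $H'$ is bounded near the imaginary axis. So there is $\lambda_0\in(0,1/2)$ with
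$$|H(\lambda+j\Omega)|\le\exp\big(-h\lambda+C\lambda^2-c\min(\Omega^2,1)\big),\qquad|\lambda|\le\lambda_0 .$$
Let $S=(1+3s)/(1+s)^3$, and let $\Gamma_l$ be the impulse response of $SH^l$. Inverting the Laplace transform on the lines $\operatorname{Re}s=\pm\lambda_0/\sqrt{l+1}$ gives
$$|\Gamma_l(t)|\le\frac{C}{\sqrt{l+1}}\exp\Big(-\frac{\lambda_0|t-lh|}{\sqrt{l+1}}\Big). \tag{13}$$
We split each term of
$$u_N=H^Nu_0+\sum_{l=0}^{N-1}H^lJm_{N-l}$$
according to $1=S+(1-S)$.

For the leader's term, (13) gives $\|SH^Nu_0\|_\infty\le C\|u_0\|_\infty$, and (7) gives $\|(1-S)H^Nu_0\|_\infty\le C\|a_0\|_2$.

Next, $1-S=O(s^2)$ at zero and $J(j\cdot)\in L^2$. Fourier inversion, split at $|\Omega|=1$, gives
$$\|(1-S)H^lJm_i\|_\infty\le C(l+1)^{-3/2}\|m_i\|_1+Ce^{-cl}\|m_i\|_2\le C(l+1)^{-3/2}B^2,$$
which is summable in $l$.

Finally, (13) and a change of variable give
$$\sum_l|(\Gamma_l*m_{N-l})(t)|\le C\int_{\mathbb R}e^{-\lambda_0|y|}\sum_l\big|x_{N-l}(t-lh-y\sqrt{l+1})\big|^2dy .$$
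For $l\ge y^2/(1-h)^2$, consecutive time arguments differ by at most $h'$, so (12) applies. The other terms number at most $C(1+y^2)$, and each is at most $B^2$. The integral is therefore at most $CB^2$. Since $J$ is bounded on $L^\infty$, the proof is complete. ∎

## IV. Lateral Control: The 180° Threshold

**Theorem 1 [Sharp range of decoupled designs].** Let the lateral law (4) satisfy Assumption 2.

(a) Under Assumption 1, for each $\Theta<\pi$ the platoon is mesh stable on maneuvers of sweep at most $\Theta$.

(b) Under Assumption 1, for all sufficiently small $\varepsilon$ and any sweep, (5) holds for $i\le c\,\varepsilon^{-4}$.

(c) For each $\Theta>\pi$ there are $\delta_0,C>0$ with the following property. Let $T\ge1$, and let the leader drive at unit speed, with $\omega_0=\Theta/T$ on $[0,T]$ and $\omega_0=0$ afterwards. Whatever the longitudinal inputs of the followers, if links $1,\dots,N$ are $\delta_0$-small for all time, then $N\le CT^2$.

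The maneuver in (c) has $\varepsilon=\Theta/\sqrt T$. Thus (c) excludes mesh stability, and (b) shows that the order $T^2$ is exact. The linearized model, by contrast, predicts $\|x_i\|_\infty\le C\varepsilon$ for all $i$ on this maneuver.

Assumption 2 holds in the rest of this section.

### A. String stability as passivity

**Lemma 4.** There are $Z\in\mathcal A$, $L\in\mathcal A^{1\times2}$ and $c_0>0$ such that
$$\chi=Z\theta+L\mathbf n,\qquad \operatorname{Re}Z(j\Omega)\ge c_0. \tag{14}$$
In particular, $\sigma:=Z(0)>0$. On a $\delta$-small link, $\|x\|_p\le C\|\theta\|_p$ for $p=2,4$, on every interval $(-\infty,t]$.

*Proof.* Put $\Lambda=(1-M)s+K_3=\Delta(1-G)/s$. By Definition 1 and the Poisson formula, $|G(s)|<1$ for $s\ne0$ in the closed right half-plane, and $|G(s)|\le1-c$ when also $|s|\ge1$. Moreover $\Lambda(0)=\Delta(0)\neq0$. Hence $\Lambda/(1+s)$ is invertible in $\mathcal A$.

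Substituting $\omega_i=\theta+n-\dot\phi$ and $\omega_{i-1}=\omega_i+\dot\theta$ into (4) gives
$$\Lambda\phi=(1-M-K_4-Ms)\theta+(1-M)n-\nu .$$
Since $\chi=\theta-2\phi$, the first part of (14) holds with $L=2\Lambda^{-1}(M-1,\ 1)$ and
$$Z=1+\frac{2(Ms+K_4-1+M)}{\Lambda}=\frac{1+G}{1-G}-\frac2s .$$
On the imaginary axis, $\operatorname{Re}Z=(1-|G|^2)/|1-G|^2$. This is bounded below because $|1-G|^2\le C\Omega^2/(1+\Omega^2)$. The last claim follows from (6), (9) and (14). ∎

**Remark 1 [Corner cutting].** In a gentle steady turn $\chi\approx\sigma\theta$, and (1) shows that the squared turning radius drops by about $\sigma$ per vehicle. Strict string stability thus forces corner cutting, and the paths resemble a curve shortening flow with the vehicle index as time. This picture motivates the next two lemmas but is not used in their proofs.

### B. Weighted length and instability

For $\Phi\in C^2$, define the weighted path length
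$$P_i(t)=\int_0^tv_i\,\Phi(\eta_i).$$

**Lemma 5.** Let link $i$ be $\delta$-small. Suppose that $\Phi''+\Phi=g^2$, with $g\ge0$ Lipschitz, on an interval containing the values of $\eta_{i-1},\eta_i,\psi_i$. Then, with norms over $[0,t]$ and constants depending on $\Phi$,
$$P_{i-1}(t)-P_i(t)\ge\big[R\,\Phi(\psi)\big]_0^t+c\|g(\psi)\theta\|_2^2-C\|\theta\|_4^4. \tag{15}$$

*Proof.* Write $g=g(\psi)$. Variation of constants gives $\Phi(\psi+y)=\Phi(\psi)\cos y+\Phi'(\psi)\sin y+I(y)$, where
$$I(y)=\int_0^y\sin(y-\varsigma)\,g(\psi+\varsigma)^2d\varsigma=\tfrac12g^2y^2+O(g^2y^4+g|y|^3+y^4).$$
Since $\eta_{i-1}=\psi+\alpha$ and $\eta_i=\psi-\phi$, equations (1) yield
$$\begin{aligned}\dot P_{i-1}-\dot P_i-\frac{d}{dt}\big(R\Phi(\psi)\big)&=v_{i-1}I(\alpha)-v_iI(-\phi)\\&=\tfrac12g^2\theta\chi+O(\delta g^2|x|^2+g|x|^3+|x|^4).\end{aligned}$$
We have $|\dot g|\le C|x|$. So (8) with $p=q=4$, together with (9) and (14), gives
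$$\|g\chi-Z(g\theta)\|_2\le C\delta\|gx\|_2+C\|x\|_4^2 .$$
In particular, $\|gx\|_2\le C\|g\theta\|_2+C\|x\|_4^2$. By causality and (14), $\langle g\theta,Z(g\theta)\rangle\ge c_0\|g\theta\|_2^2$ on $[0,t]$. The integral of the right-hand side of the identity is therefore at least
$$\big(\tfrac12c_0-C\delta\big)\|g\theta\|_2^2-C\|g\theta\|_2\|x\|_4^2-C\|x\|_4^4 .$$
Young's inequality and Lemma 4 give (15). ∎

*Proof of Theorem 1(c).* Let $k=\pi/\Theta<1$. For small $\rho>0$ put
$$Q(y)=(\sin^2ky+\rho^2)^{1/2},\qquad\Phi=Q-\rho .$$
Then $\Phi\ge0$ is smooth and periodic, and it vanishes exactly at the multiples of $\Theta$. Direct differentiation gives
$$\Phi''+\Phi=(1-k^2)Q+k^2\rho^2(1+\rho^2)Q^{-3}-\rho .$$
Where $Q\ge2\rho/(1-k^2)$, this is at least $\rho$. Elsewhere it is at least $k^2(1-k^2)^3/(8\rho)-\rho$. Fix $\rho$ so that the latter is positive. Then $g$ is Lipschitz and bounded below on $\mathbb R$. This is the only place where $\Theta>\pi$ is used.

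Normalize $\eta_0(0)=0$ and write $P_i=P_i(\infty)$, so that $P_0\le CT$. For small $\delta_0$ the last term of (15) is absorbed, because $\|\theta\|_4^4\le\delta_0^2\|\theta\|_2^2$. Hence
$$P_i+c\|\theta_i\|_2^2\le P_{i-1},\qquad 1\le i\le N. \tag{16}$$

By (16) and Lemma 4, $\psi_i-\eta_0=\phi_i-\sum_{l\le i}\theta_l$ is square integrable. So $\psi_i$, which starts at $0$, comes arbitrarily close to $\Theta$. There is then a time interval, of length $\ell$ say, during which $\psi_i$ crosses $[\Theta/4,3\Theta/4]$ without leaving it. On this interval $\Phi(\eta_i)\ge c$, so $\ell\le CP_i\le CT$. By Cauchy–Schwarz,
$$\Theta^2/4\le\ell\,\|\dot\psi_i\|_2^2\le CT\|\theta_i\|_2^2 .$$
Each step of (16) thus removes at least $c/T$ from a nonnegative quantity that starts below $CT$. Hence $N\le CT^2$. ∎

### C. Weighted bending energy

For $\beta\ge0$ let $w(y)=(\cos\beta y)^{-1/2}$. It satisfies
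$$ww''-3w'^2=\tfrac12\beta^2w^2. \tag{17}$$
Define
$$E_i(t)=\int_0^t\frac{w(\eta_i)^2\omega_i^2}{v_i},\qquad d_i=\|\dot\theta_i\|_2+\|\theta_i\|_4^2,\qquad D_i=b_{i-1}+d_i .$$
For $\beta=0$, $E_i$ is the integral of squared curvature along the path of vehicle $i$.

**Lemma 6.** Let Assumption 1 hold, and let link $i$ be $\delta$-small and satisfy the conclusions of Lemma 1. If $\beta>0$, suppose that $\eta_{i-1},\eta_i,\psi_i$ stay in a fixed compact subinterval of $(-\frac{\pi}{2\beta},\frac{\pi}{2\beta})$. Then, with $w,w'$ evaluated at $\psi$,
$$E_{i-1}(\infty)-E_i(\infty)\ge c_0\|w\dot\theta+2w'\theta^2\|_2^2+\frac\sigma2(\beta^2-1)\|w\theta^2\|_2^2-C\sqrt\delta\,D_i^2. \tag{18}$$
Moreover, whenever $|t-t'|\le h'$,
$$E_{i-1}(t')-E_i(t)\ge c|x_i(t)|^2-CD_i^2. \tag{19}$$

*Proof.* Write $D=D_i$. We use $\approx$ for signals whose difference has $L^2$ norm at most $C\sqrt\delta D$, and $\simeq$ for numbers that differ by at most $C\sqrt\delta D^2$.

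*Step 1: error terms.* By (9), (11) and Lemma 4, $\|\dot{\mathbf n}\|_2\le C\delta\|\dot x\|_2+C\sqrt\delta D$. Since $\dot\chi=Z\dot\theta+L\dot{\mathbf n}$, we obtain
$$\|\dot x\|_2+\|x\|_4^2\le CD,\qquad\dot{\mathbf n}\approx0 .$$
From (1) and (11),
$$\dot\psi\approx v_{i-1}\theta/R\approx v_i\theta/R .$$
From (6), (7) and (14),
$$\theta\chi-\sigma\theta^2=\theta\,(Z\theta-\sigma\theta)+\theta\,L\mathbf n\approx0 .$$

*Step 2: an exact identity.* Put
$$\bar\kappa=\frac1R\int_{\eta_i}^{\eta_{i-1}}w(y)\,dy,\qquad p=w(\eta_{i-1})\omega_{i-1}-v_{i-1}\bar\kappa,\qquad q=w(\eta_i)\omega_i-v_i\bar\kappa .$$
Differentiating $R\bar\kappa$ and using (2) gives $R\dot{\bar\kappa}=p-q+m\bar\kappa$. Expanding the squares then gives
$$\dot E_{i-1}-\dot E_i-\frac{d}{dt}(R\bar\kappa^2)=\frac{p^2}{v_{i-1}}-\frac{q^2}{v_i}-\bar\kappa^2m. \tag{20}$$

*Step 3: expansion.* Taylor's formula at $\psi$ gives $R\bar\kappa=w\theta+\frac12w'\theta\chi+O(|x|^3)$. Insert $\omega_{i-1}=\dot\psi+\dot\alpha$ and $\omega_i=\dot\psi-\dot\phi$, and use Step 1:
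$$p\approx w\dot\alpha+w'\alpha\theta-\tfrac12w'\theta\chi=w\dot\alpha+\tfrac12w'\theta^2,$$
$$q\approx-w\dot\phi-w'\phi\theta-\tfrac12w'\theta\chi=-w\dot\phi-\tfrac12w'\theta^2 .$$
In particular, $\|p\|_2+\|q\|_2+\|\dot{\bar\kappa}\|_2\le CD$.

Let $X=w\dot\theta$ and $Y=w'\theta^2$. Then $p-q\approx X+Y$. By (8) and $\|\dot\psi\|_\infty\le C\delta$, we also have $p+q\approx w\dot\chi\approx ZX$. Finally, $m=\frac12\theta\chi+O(\delta|x|^2)$, so $\int\bar\kappa^2m\simeq\frac\sigma2\|w\theta^2\|_2^2$. Since $x(t)\to0$ as $t\to\infty$, integrating (20) gives
$$E_{i-1}(\infty)-E_i(\infty)\simeq\langle X+Y,ZX\rangle-\frac\sigma2\|w\theta^2\|_2^2 .$$

*Step 4: completing the square.* We have $\|\dot Y\|_2\le C\delta D$, so (7) gives $ZY\approx\sigma Y\approx Z^*Y$. With $U=X+2Y$, it follows that
$$\langle X+Y,ZX\rangle\simeq\langle U,ZU\rangle-3\sigma\langle X,Y\rangle-4\sigma\|Y\|_2^2 .$$
Integration by parts gives
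$$-3\langle X,Y\rangle=\int(ww')'\dot\psi\,\theta^3\simeq\int(ww')'\theta^4 .$$
Therefore
$$E_{i-1}(\infty)-E_i(\infty)\simeq\langle U,ZU\rangle+\sigma\int\big(ww''-3w'^2-\tfrac12w^2\big)\theta^4 .$$
Now (14) and (17) give (18).

*Step 5: proof of (19).* By (20),
$$E_{i-1}(t)-E_i(t)\ge(1-\delta)\bar\kappa(t)^2-CD^2 .$$
Also $\dot E_{i-1}=(v_{i-1}\bar\kappa+p)^2/v_{i-1}$, and $\bar\kappa$ varies by at most $CD$ between $t$ and $t'$. Hence
$$|E_{i-1}(t)-E_{i-1}(t')|^{1/2}\le\sqrt{h'(1+\delta)}\,|\bar\kappa(t)|+CD .$$
Since $h'<1$, these two bounds give $E_{i-1}(t')-E_i(t)\ge c\bar\kappa(t)^2-CD^2$.

It remains to compare $x$ with $\bar\kappa$. Clearly $|\theta|\le C|\bar\kappa|$. By (7), (9) and (14), $|\chi(t)|\le C|\theta(t)|+C\delta|x(t)|+CD$. Thus $|x(t)|\le C|\bar\kappa(t)|+CD$, and (19) follows. ∎

The second term of (18) is positive exactly when $\beta>1$, that is, when $w$ is finite on an interval shorter than $\pi$. The gains affect only the positive factors $c_0$ and $\sigma$. This is why the threshold does not depend on the design.

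### D. Stability

*Proof of Theorem 1(a) and (b).* For (a), rotate the plane so that $|\eta_0|\le\Theta/2$. Fix $\Theta/2<\Theta_1<\Theta_2<\pi/2$, and fix $\beta>1$ with $\beta\Theta_2<\pi/2$. For (b), take $\beta=0$.

We prove by induction, for a constant $C_1\ge1$ chosen below, that $a_i\in L^2$ and
$$\|u_i\|_\infty+\|\omega_i\|_2\le C_1\varepsilon,\qquad\text{and in case (a) also }\ \|\eta_i\|_\infty\le\Theta_1. \tag{21}$$
In case (b) the induction stops at index $C_1^{-6}\varepsilon^{-4}$. The claim holds for $i=0$. Assume it for $i<N$.

By Lemma 1, links $1,\dots,N$ are $\delta$-small with $\delta=CC_1\varepsilon$. In case (a), their headings and the angles $\psi_i$ lie in $[-\Theta_2,\Theta_2]$. Once $\varepsilon$ is small, no constant $C$ below depends on $C_1$.

*Energy.* In case (a), the first two terms on the right of (18) are together at least $cd_i^2$. In case (b), we use $\|\theta\|_4^4\le2\|\dot\theta\|_2\|\theta\|_2^3$, Young's inequality and Lemma 1. They show that these terms are at least $cd_i^2-C(C_1\varepsilon)^6$, and the last term sums to at most $C\varepsilon^2$ over the admitted indices.

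In both cases, sum (18) over $i\le N'$, where $N'\le N$. By (10) and Lemma 4,
$$E_{N'}(\infty)+c\sum_{i\le N'}d_i^2\le C\varepsilon^2+C\sqrt\delta\sum_{i\le N'}d_i^2 .$$
Absorbing the last sum and using (10) again gives
$$\max_{i\le N}\|\omega_i\|_2^2+\sum_{i\le N}D_i^2\le C\varepsilon^2. \tag{22}$$

*Speed.* By (22) and Lemma 1, $\|x_i\|_2+\|x_i\|_\infty\le C\varepsilon$ for $i\le N$. Apply (19) with $t=t_i$ and $t'=t_{i-1}$, taking $t_0=t_1$. The energies telescope when we sum over $i$, which gives (12) with $B=C\varepsilon$. Lemma 3 then yields $\|u_N\|_\infty\le C\varepsilon$.

*Heading, in case (a).* Apply Lemma 5 with $\Phi(y)=(|y|-\Theta/2)_+^4$. Its function $g$ is Lipschitz on $[-\Theta_2,\Theta_2]$. Here $P_0\equiv0$ and $\Phi(\psi_i(0))=0$, so (15) and (22) give
$$P_N(\infty)\le C\sum_{i\le N}\|\theta_i\|_4^4\le C\varepsilon^2 .$$
For $f=(|\eta_N|-\Theta/2)_+$, it follows that
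$$\|f\|_\infty^3\le3\|f\|_4^2\|\omega_N\|_2\le C\varepsilon^2 .$$

Choose $C_1$ larger than the constants in the bounds on $\|u_N\|_\infty+\|\omega_N\|_2$, and then choose $\varepsilon_0$ small. This gives (21) for $i=N$. Lemma 1 turns (21) into (5). ∎

## V. Lateral Control Beyond 180°

A *free elastica* is a plane curve whose curvature satisfies $2\kappa''+\kappa^3=0$ in arc length. These are the critical points of $\int\kappa^2$ with prescribed end poses and free length; see [19] for the associated interpolation problem.

Start such a curve at the follower's pose, with length $\ell$, initial curvature $\xi$ and initial curvature derivative $\zeta$. Its end pose depends smoothly on $(\ell,\xi,\zeta)$. To first order at $(1,0,0)$, it is given by
$$R=\ell,\qquad\theta=\xi+\zeta/2,\qquad\phi=\xi/2+\zeta/6 .$$
This linear map is invertible. By the inverse function theorem and scaling, there is $\delta_e>0$ such that, for all $R>0$ and $|x|<\delta_e$, a distinguished free elastica joins the follower's pose to the predecessor's. It depends smoothly on $(R,x)$.

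Let $\kappa^-$ and $\kappa^+$ be its curvatures at the follower and at the predecessor, and let $W=\int\kappa^2$ be its energy. From now on $\xi,\zeta$ denote the linear coordinates $\xi=6\phi-2\theta$ and $\zeta=6\theta-12\phi$. Then
$$R\kappa^-=\xi+O(|x|^2),\qquad R\kappa^+=\xi+\zeta+O(|x|^2),$$
$$RW=\int_0^1(\xi+\zeta\varsigma)^2d\varsigma+O(|x|^3). \tag{23}$$
After reducing $\delta_e$, we have $RW\ge c|x|^2$. The proposed law is
$$\omega_i=v_i\,\kappa^-(R_i,x_i). \tag{24}$$
It needs only the follower's speed and the current relative pose. In this section $E_i(t)=\int_0^t\omega_i^2/v_i$, and
$$e_i=\omega_{i-1}-v_{i-1}\kappa_i^+ .$$

**Theorem 2 [Mesh stability for every sweep].** Let all followers use (24).

(a) Consider any longitudinal motion with $v_i>0$ and $0<R_i\le\bar R$. If $\bar R\,E_0(\infty)$ is below an absolute constant, then $|x_i|<\delta_e$ at all times, and for every $i$ and $t\ge 0$,
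$$E_i(t)+W_i(t)+\int_0^t\frac{e_i^2}{v_{i-1}}=E_{i-1}(t). \tag{25}$$
In particular, $E_i(t)\le E_{i-1}(t)$ and $\sum_i|x_i(t)|^2\le C\bar RE_0(t)$.

(b) Under Assumption 1, the platoon is mesh stable on the class of all maneuvers.

*Proof.* (a) Let a curve move with tangential velocity $V_T$ and normal velocity $V_N$. The first variation formula is
$$\frac{d}{dt}\int\kappa^2=\int(2\kappa''+\kappa^3)V_N+\big[2\kappa V_N'-2\kappa'V_N+\kappa^2V_T\big]_{\text{start}}^{\text{end}},$$
and the tangent turns at rate $V_N'+\kappa V_T$. For the connecting elastica the integral vanishes. At each end, $V_N=0$, while $V_T$ and the turning rate are the vehicle's speed and yaw rate. Hence
$$\dot W=2\kappa^+\omega_{i-1}-v_{i-1}(\kappa^+)^2-2\kappa^-\omega_i+v_i(\kappa^-)^2 .$$
Completing the squares gives
$$\dot E_{i-1}-\dot E_i-\dot W=\frac{e_i^2}{v_{i-1}}-\frac{(\omega_i-v_i\kappa^-)^2}{v_i}.$$
The last term vanishes by (24). This proves (25) as long as $|x_i|<\delta_e$.

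By induction on $i$, (25) gives $c|x_i|^2\le\bar RW_i\le\bar RE_0(\infty)$, so $|x_i|$ never reaches $\delta_e$. Summing (25) over $i$ gives the last claim.

(b) By (23), the law (24) has the form (4) with $K_3=6$, $K_4=-2$ and $M=0$. Then $\Delta=s^2+4s+6$, so Lemma 1 applies.

Assume that $a_i\in L^2$ and $\|u_i\|_\infty+\|\omega_i\|_2\le C_1\varepsilon$ for $i<N$. Links $1,\dots,N$ are then $\delta$-small with $\delta=CC_1\varepsilon$. Identity (25) and Lemma 1 give, with $C$ independent of $C_1$,
$$\max_{i\le N}\big(\|\omega_i\|_2+\|x_i\|_2+\|x_i\|_\infty\big)\le C\varepsilon,\qquad\sum_{i\le N}\|e_i\|_2^2\le C\varepsilon^2 .$$

We next verify (12). From (2), (23) and (24),
$$\dot\xi=\zeta-2e_i+O(\delta|x|),\qquad\dot\zeta=6e_i+O(\delta|x|).$$
Fix a time $t'$, and mark values at $t'$ by a subscript $*$. For $|\varsigma|\le1$, Gronwall's inequality gives $|x(t'+\varsigma)|\le C(|x_*|+\|e_i\|_2)$ and
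$$\frac{\omega_i}{\sqrt{v_i}}(t'+\varsigma)=\xi_*+\zeta_*\varsigma+O(\delta|x_*|+\|e_i\|_2).$$
Let $|t-t'|\le h'$. By (25) and the monotonicity of $E_i$ in time,
$$\begin{aligned}E_{i-1}(t')-E_i(t)&\ge W_*-\int_{t'}^{t'+h'}\frac{\omega_i^2}{v_i}\\&\ge\int_{h'}^1(\xi_*+\zeta_*\varsigma)^2d\varsigma-C\delta|x_*|^2-C|x_*|\|e_i\|_2-C\|e_i\|_2^2\\&\ge c|x_i(t)|^2-C\|e_i\|_2^2 .\end{aligned}$$
The last step uses $h'<1$. Taking $t=t_i$ and $t'=t_{i-1}$ and summing gives (12) with $B=C\varepsilon$. Lemma 3 yields $\|u_N\|_\infty\le C\varepsilon$. The induction closes as in Section IV-D, and Lemma 1 gives (5). ∎

**Remark 2 [Relation to Theorem 1].** The linearization of (24) is $G=(6-2s)/(s^2+4s+6)$, for which $1-|G(j\Omega)|^2=\Omega^4/(\Omega^4+4\Omega^2+36)$. It attenuates every nonzero frequency but has $\sigma=0$, so Assumption 2 fails. Theorem 1(c) shows that a string stable law of the form (4) must violate Assumption 2 in order to be mesh stable for every sweep.

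**Remark 3 [Constant spacing].** Suppose that the longitudinal controller keeps $R_i\equiv1$ exactly. Then (1) gives $v_i\cos\phi_i=v_{i-1}\cos\alpha_i$. By Theorem 2(a), $|\log(v_N/v_0)|\le C\sum_i|x_i|^2\le C\varepsilon^2$. So (24) is also mesh stable under ideal constant spacing.

## VI. Numerical Example

Take the lateral law of [5] with positive gains and an exact V2V delay:
$$\omega_i=k_3\phi_i+k_4\theta_i+\mu\,\omega_{i-1}(t-t_d).$$
Here $\sigma=(k_3+2k_4-2(1-\mu))/k_3$. The bounds $\cos y\ge1-y^2/2$ and $|\sin y|\le|y|$ give
$$|\Delta|^2(1-|G|^2)\ge\Omega^2\big[\sigma k_3^2+(1-\mu^2-\mu k_3t_d^2-2\mu k_4t_d)\Omega^2\big].$$
Assumption 2 holds when both coefficients are positive. For $t_d=0$, these are the strict versions of the lateral conditions in [5].

Now add a headway $h\in(0,1)$ to the longitudinal law of [5], and take identical positive gains:
$$a_i=k_1(r_i-hu_i)+k_2(v_{i-1}-v_i)+\gamma\,a_{i-1}(t-t_d).$$
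This gives
$$H=\frac{\gamma e^{-t_ds}s^2+k_2s+k_1}{s^2+(k_2+hk_1)s+k_1},\qquad J=\frac{-k_1}{s^2+(k_2+hk_1)s+k_1}.$$
By the same calculation, Assumption 1 holds if
$$h^2k_1+2hk_2>2(1-\gamma),\qquad\gamma^2+\gamma k_1t_d^2+2\gamma k_2t_d<1 .$$

The experiments in [5] have $R^*/v^*=1$ s and $t_d=0.1$ s. They use $(k_3,k_4,\mu)=(2,0.1,0.1)$, so $\sigma=0.2$, and their first follower has $(k_1,k_2,\gamma)=(1,1.6,0.5)$. With $h=0.5$, all four inequalities hold.

This design is therefore mesh stable, at every platoon length, on sufficiently gentle 90° turns. It is not mesh stable on the 270° turn of a cloverleaf ramp, however large the radius. The failure also occurs with the non-identical longitudinal gains of [5], since Theorem 1(c) allows any longitudinal input. Replacing the lateral law by (24), with the headway law above, restores mesh stability.

## VII. Conclusions and Future Work

For unicycle platoons with a time headway, strict string stability of the two linearized loops implies nonlinear mesh stability for small maneuvers of sweep below 180°. Above that angle it forces instability, at a platoon length quadratic in the duration of the turn. Steering along the elastica removes the restriction.

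The sweep of exactly 180° is not decided here, and the constants in the estimates were not optimized. Theorem 2 assumes that the commanded yaw rate is realized without lag. Extending it to steering dynamics, tire slip and measurement noise remains open.
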